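# Torque-Limited Collision Avoidance for Convex Primitives without Curvature Assumptions: Smooth Control Barrier Functions and the Low-Speed Price of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order control barrier functions (CBFs) give continuous torque-level collision avoidance between convex primitives when the shapes are smooth, one shape in each pair is positively curved, and the safety filter is assumed feasible. We remove these three requirements and quantify what continuity of the control costs. We consider a fully actuated robot with convex torque limits among static obstacles. We assume that its free configuration space is bounded, that it can support itself with torque to spare, and that no contact is jammed. We prove that there is a single CBF, smooth on its open safe set, whose filter is continuous and always feasible, and which admits every free configuration at rest. Suppose that the collision metric is semiconcave, as it is for arbitrary shapes with a positive Euclidean margin. Then, for each $\kappa<1$, the CBF can be chosen to admit $\kappa$ times every sufficiently small velocity from which any controller avoids collision. If the torque set is also strongly convex, it can admit every state from which the robot can stop safely within a fixed short time. Without semiconcavity, every factor $\kappa<\sqrt\mu$ is achievable at low speed, where $\mu$ is an explicit contact constant. For a translating convex body and a convex obstacle, the threshold $\sqrt\mu$ is optimal for every pair of shapes.

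## I. Introduction

### A. Motivation

A safety filter for a manipulator should respect the shapes of the links and obstacles, obey the torque limits, produce a continuous control, and forbid as few motions as possible. Wei *et al.* [1] approach this goal with control barrier functions (CBFs) [2] of high order (HOCBFs) [3]. They show that the minimal scaling factor between two convex primitives is $\mathcal C^k$ if both scaling functions are $\mathcal C^{k+1}$ and one has a positive definite Hessian. Their framework excludes pairs of polytopes, and its safety guarantee assumes that the filter is feasible.

Two questions remain. The first is whether a continuous, always feasible filter exists for shapes with flat faces and corners, without giving up any free configuration. A smoother distance does not settle this. Near a flat contact, every HOCBF with a fixed speed limit must discard free configurations (Example 1).

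The second question is how conservative such a filter must be. The natural benchmark is the viability kernel, the set of states from which some admissible control avoids collision forever. Controllers that attain it may have to choose discontinuously between evasive maneuvers.

We address both questions by replacing the optimization over contact points with an optimization over short braking plans. This problem has a hidden concavity. As a result, flat faces and simultaneous contacts, which destroy the differentiability of the distance, cost nothing in the low-speed limit. Sharp corners can have a cost, and a positive Euclidean margin removes it in that limit.

### B. Contributions

All positive results hold under Assumption 1, which formalizes the conditions in the abstract. The speed and time thresholds depend on the robot, the geometry, and $\kappa$.

- For semiconcave collision metrics and every $\kappa<1$, we construct a smooth CBF whose safe set contains the low-speed part of the viability kernel with velocities scaled by $\kappa$. For strongly convex torque sets, the safe set can contain all states that can be stopped safely within a time $T_0>0$ (Theorem 1). The numbers of links, obstacles, and simultaneous contacts are arbitrary.
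- For locally Lipschitz metrics, including the signed distance between exact polytopes, we obtain every factor $\kappa<\sqrt\mu$ at low speed (Theorem 2).
- For a translating convex body and a convex obstacle, no controller whose trajectories depend continuously on the initial state achieves a factor above $\sqrt\mu$ (Theorem 3).
- We show by examples that the strong convexity in the exact statement, the order of $T_0$, and the restriction to low speed cannot be improved in general.

Sections II–IV give related work, notation, and definitions. Section V constructs a backup controller, and Section VI studies the braking problem. Section VII proves the main theorems, Section VIII establishes their limits, and Section IX concludes.

## II. Related Work

### A. Collision Metrics for Convex Primitives

Differentiable scaling factors were developed in [4], [5] and extended to higher order in [1]. CBFs based on exact distances are studied in [6]–[9], and [9] notes that a direct extension to torque control requires the Hessian of the distance. Differentiable substitutes for the signed distance appear in [10], [11]. We do not differentiate the metric twice. Smoothness is obtained for a function of both configuration and velocity.

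### B. Safety under Input Limits

The risks of assuming feasibility are reviewed in [12]. Backup CBFs [13], [14] obtain feasibility by simulating a fixed controller, and predictive CBFs [15] optimize a finite plan that ends in a safe terminal set. Hamilton–Jacobi value functions [16] describe the viability kernel but are generally nonsmooth. Our value function combines these known constructions. What is new is its semiconcavity, the resulting smooth CBF, and the comparison with the viability kernel up to the contact boundary.

The idea that strong convexity absorbs the nonlinearity of a small-scale problem is known from Polyak's convexity principle [17]. Related one-sided estimates for minimum-time functions are in [18]. Here it is applied to a continuum of nonsmooth state constraints.

### C. Obstructions to Continuous Avoidance

It is classical that a continuous system cannot always choose a side in time [19], and this motivates hybrid obstacle avoidance [20]. Topological obstructions to CBFs are studied in [21]. Section VIII uses this principle quantitatively to match the constant in Theorem 2.

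## III. Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $[a,b]$ for a segment. The Clarke gradient of a locally Lipschitz function $h$ is $\partial h$. It is upper semicontinuous with compact convex values, and $h(q')-h(q)=\xi^\top(q'-q)$ for some $\xi$ in $\partial h$ at a point of $[q,q']$ [22]. For $\theta\in[0,1]$, we set $\vartheta=\theta(1-\theta)$.

## IV. Preliminaries

Consider the fully actuated system

$$\dot q=v,\qquad M(q)\dot v+\sigma(q,v)=u,\qquad u\in\mathcal U. \tag{1}$$

Here $q\in\mathbb R^n$, the maps $M$ and $\sigma$ are $\mathcal C^2$, $M$ is positive definite, and $\mathcal U$ is compact and convex. With $x=(q,v)$, we write (1) as $\dot x=f(x,u)$, which is affine in $u$.

A *collision metric* is a locally Lipschitz function $h:\mathbb R^n\to\mathbb R$. A configuration is *free* if $h(q)>0$. Let $F=\{h\ge0\}$.

**Assumption 1.**
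1. $F$ is nonempty and compact.
2. $\sigma(q,0)\in\operatorname{int}\mathcal U$ for every $q\in F$.
3. $0\notin\partial h(q)$ whenever $h(q)=0$.

The last condition says that no contact is jammed: some direction of motion opens all contacts at once. Fix a closed ball $\mathcal Q\supset F+\mathbb B$ and a Lipschitz constant $L$ of $h$ near $\mathcal Q$. Fix also any $\bar v,a_0>0$ such that

$$\sigma(q,v)+M(q)a\in\operatorname{int}\mathcal U\quad\text{for }q\in F,\ |v|\le\bar v,\ |a|\le a_0. \tag{2}$$

Such numbers exist by Assumption 1.

A motion is *safe* if its input is measurable with values in $\mathcal U$ and $h>0$ along it. We use three reference sets.

- The viability kernel $\mathcal V$ consists of the states with a safe motion on $[0,\infty)$.
- The set $\mathcal R(t)$ consists of the states with a safe motion that comes to rest within time $t$.
- The set $\mathcal B_\eta$ consists of the states with $|v|<\bar v$ whose straight braking segment $[q,\,q+|v|v/(2a_0)]$ lies in $\{h\ge\eta\}$.

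The clearance $\eta>0$ and a rate $\gamma>0$ are arbitrary and fixed throughout.

**Definition 1.** Let $\mathcal S\subset\{h>0\}\times\mathbb R^n$ be bounded and open. A *smooth CBF with safe set* $\mathcal S$ is a $\mathcal C^\infty$ function $b:\mathcal S\to(0,\infty)$ that tends to zero at $\partial\mathcal S$ and satisfies

$$\max_{u\in\mathcal U}\nabla b(x)^\top f(x,u)>-\gamma b(x)\quad\text{for all }x\in\mathcal S. \tag{3}$$

For a continuous nominal controller $u_n$, the associated filter is

$$\pi(t,x)=\arg\min_{u\in\mathcal U}|u-u_n(t,x)|^2\quad\text{s.t.}\quad\nabla b(x)^\top f(x,u)\ge-\gamma b(x). \tag{4}$$

For box torque limits, this is a quadratic program with one safety constraint.

**Proposition 1.** *The filter (4) is feasible and continuous on $\mathcal S$. Every maximal closed-loop solution starting in $\mathcal S$ exists for all $t\ge0$ and stays in $\mathcal S$. There is also a $\mathcal C^\infty$ feedback $\mathcal S\to\mathcal U$ with this invariance property.*

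*Proof.* By (3), the constraint is strictly feasible, so the convex feasible set varies continuously with $x$. The minimizer is unique and hence continuous. Along solutions, $b(x(t))\ge e^{-\gamma t}b(x(0))$, and the positive superlevel sets of $b$ are compact subsets of $\mathcal S$. Finally, an input that satisfies the constraint strictly at $x$ does so near $x$. Since $f$ is affine in $u$, a partition of unity combines these inputs into a smooth feedback. ∎

In particular, $\mathcal S\subset\mathcal V$. The next definition measures the reverse inclusion.

**Definition 2.** Let $0<\kappa\le1$ and $V>0$. A set $\mathcal S$ is $(\kappa,V)$-*permissive* if $(q,\kappa v)\in\mathcal S$ whenever $(q,v)\in\mathcal V$ and $|v|\le V$.

The threshold $V$ does not depend on $q$. A permissive set therefore contains states that slide or roll at a fixed speed arbitrarily close to contact, whenever such motions are viable.

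**Lemma 1.** *Let $H\ge0$ be locally Lipschitz on $\mathbb R^{2n}$, and let $\mathcal S=\{H>0\}$ be a bounded subset of $\{h>0\}\times\mathbb R^n$. Suppose that each $x\in\mathcal S$ has an input $u_x\in\mathcal U$ with $\xi^\top f(x,u_x)\ge0$ for every limit $\xi$ of gradients $\nabla H(y)$ as $y\to x$. Then $\mathcal S$ is the safe set of a smooth CBF.*

*Proof.* For almost every $y$ near $x$, we have $\nabla H(y)^\top f(y,u_x)\ge-\gamma H(y)/8$. A partition of unity gives a smooth $k:\mathcal S\to\mathcal U$ such that $g=f(\cdot,k(\cdot))$ satisfies $\nabla H^\top g\ge-\gamma H/8$ almost everywhere.

We use the following smoothing theorem [23, Thm. B.1]. On an open set, let $H$ and $g$ be locally Lipschitz, let $\alpha$ be continuous with $\nabla H^\top g\ge\alpha$ almost everywhere, and let $\nu_1,\nu_2$ be positive and continuous. Then some smooth $b$ satisfies $|b-H|<\nu_1$ and $\nabla b^\top g\ge\alpha-\nu_2$.

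With $\nu_1=H/2$ and $\nu_2=\gamma H/8$, we obtain $H/2<b<3H/2$ and $\nabla b^\top g\ge-\gamma H/4>-\gamma b$. ∎

The essential requirement in Lemma 1 is that *one* input works for all limiting gradients.

## V. Collision Metrics and the Backup Controller

### A. Collision Metrics

The metric $h$ is *semiconcave* with constant $\beta>0$ if, for all $q_0,q_1\in\mathcal Q$ and $\theta\in[0,1]$,

$$h((1-\theta)q_0+\theta q_1)\ge(1-\theta)h(q_0)+\theta h(q_1)-\beta\vartheta|q_1-q_0|^2. \tag{5}$$

A minimum of functions with uniformly Lipschitz gradients has this property. For smooth kinematics, this gives the first two of the following cases.

*Euclidean margin.* Let $d(q)$ be the smallest of the distances between the relevant pairs of compact bodies and the distance from $q$ to the exterior of the joint-limit box. For $\delta>0$, the requirement $d>\delta$ is described by

$$h=\sqrt{d^2+\delta^2}-\sqrt2\,\delta. \tag{6}$$

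This is a minimum over pairs of points, and it is semiconcave with $\beta=O(1+1/\delta)$ whatever the shapes. For semialgebraic shapes and revolute or prismatic joints, $d$ is globally subanalytic, so it has finitely many Clarke critical values [24]. Condition 3 of Assumption 1 then holds for all but finitely many $\delta$.

*Minimal scaling factor.* The metric of [1] is $\min_{p\in B}\mathcal F_A(p,q)-\alpha_0$. It is semiconcave if the scaling function $\mathcal F_A$ is $\mathcal C^2$ and $B$ is compact. No Hessian needs to be definite, and $B$ may be an exact polytope. Several pairs and joint limits are combined by an ordinary minimum.

*Signed distance.* For convex bodies without a margin, the signed distance is locally Lipschitz. It can fail to be semiconcave where two corners meet.

**Example 1.** A rod of half-length one above a table has $h=y-|\sin\phi|$. Let $|\ddot y|,|\ddot\phi|\le1$. Consider any HOCBF set $\{g>0,\ \dot g\ge-\Gamma(g),\ |v|\le V\}$, where $g$ is a $\mathcal C^1$ function of the configuration, $\Gamma$ is of class $\mathcal K$, and $V\le1$.

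At each admitted configuration $(y,0)$, this set contains one of the velocities $(0,\pm V)$. At time $V/4$, the height is at most $y+V^2/32$, while $|\sin\phi|\ge6V^2/32$. The set can therefore be safe and controlled invariant only if it excludes all $(y,0)$ with $y\le V^2/8$. This holds however $g$ is smoothed.

### B. An Escape Field

The accelerations available at rest form the set $\mathcal A(q)=M(q)^{-1}(\mathcal U-\sigma(q,0))$. Let $s_q(\xi)=\max_{a\in\mathcal A(q)}\xi^\top a$, and define the *contact constant*

$$\mu=\inf_{h(q)=0}\ \max_{w\in\mathcal A(q)}\ \min_{\xi\in\partial h(q)}\frac{\xi^\top w}{s_q(\xi)}. \tag{7}$$

It compares the best acceleration for all contact normals together with the best for each normal alone. We have $\mu\le1$, with equality if $h$ is $\mathcal C^1$.

**Lemma 2.** *We have $\mu>0$. For each $0\le\kappa<\sqrt\mu$, there are a smooth compactly supported field $w$, a number $m>0$, and $\varepsilon,r\in(0,1]$ such that*

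$$[0,w(q)]+3\varepsilon\mathbb B\subset\mathcal A(q)\quad\text{for }q\in F, \tag{8}$$

$$\xi^\top\big(w(q^*)-\kappa^2a\big)\ge m \tag{9}$$

*whenever $0\le h(q^*)\le r$, $|q-q^*|\le r$, $\xi\in\partial h(q)$, and $a\in\mathcal A(q^*)$.*

*Proof.* Let $h(q)=0$. Separating $\partial h(q)$ from the origin gives a point of $\operatorname{int}\mathcal A(q)$ with positive product against all of $\partial h(q)$. This persists uniformly near $q$, so $\mu>0$ by compactness.

Slightly shrinking a maximizer in (7) gives $w_q\in\operatorname{int}\mathcal A(q)$ with $\xi^\top w_q>\kappa^2s_q(\xi)$ on $\partial h(q)$. Both conditions persist near $q$ and are convex in $w_q$. Combine finitely many $w_q$ using smooth nonnegative weights whose sum is at most one and equals one near $\{h=0\}$. Since $0\in\operatorname{int}\mathcal A(q)$ on $F$, compactness gives (8). Compactness and upper semicontinuity give (9). ∎

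Taking $a=0$ in (9), the mean value theorem yields

$$h\big(q+\alpha w(q^*)+y\big)\ge h(q)+m\alpha-L|y|\qquad(\alpha\ge0), \tag{10}$$

provided $0\le h(q^*)\le r$ and both arguments lie in $q^*+r\mathbb B$.

Unless stated otherwise, $c$ and $C$ denote small and large positive constants that depend only on $M,\sigma,\mathcal U,\mathcal Q,\bar v,a_0,\eta,w,m,\varepsilon,L$. They do not depend on $r$, $\beta$, or the parameters $\lambda,T$ introduced next.

### C. The Backup Controller and Plans

Fix a small time scale $\lambda>0$. Put $p=v/\lambda$, $W=\max|w|$, and $e=\operatorname{dist}(p,[0,w(q)])$. Choose smooth cutoffs $\psi(q,p)$ and $\chi(p)$ with values in $[0,1]$ as follows:

- $\psi=1$ for $e\le\varepsilon$, and $\psi=0$ for $e\ge2\varepsilon$;
- $\chi=1$ for $|p|\le\varepsilon/4$, and $\chi=0$ for $|p|\ge\varepsilon/2$.

The backup torque is

$$k_b(x)=\sigma(q,v)+\varphi\,M(q)\big(w(q)-p\big),\qquad\varphi=\psi+\frac{(1-\psi)\,a_0}{\sqrt{a_0^2+|w(q)-p|^2}}. \tag{11}$$

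It brakes at high speed and steers along $w$ at low speed.

Fix $T\in[0,1]$. For a measurable $u:[0,\lambda T]\to\mathcal U$, the *plan* from $x$ is the motion driven by the torque

$$\begin{cases}\chi(p)^2u(t)+\big(1-\chi(p)^2\big)k_b(x(t)),&t<\lambda T,\\ k_b(x(t)),&t\ge\lambda T.\end{cases} \tag{12}$$

For $T=0$, the only plan is the backup motion.

**Lemma 3.** *There is a constant $\Lambda$ such that, for $\lambda^2\le cr$, the following hold for all plans with $|v(0)|\le\bar v$.*

1. *The speed is nonincreasing while it exceeds $\lambda(W+\varepsilon)$, and $\lambda(W+\varepsilon)\le\bar v/2$. Both $k_b$ and the torque (12) lie in $\mathcal U$ whenever $q\in F$.*
2. *The set $\{e<\varepsilon\}$ is forward invariant. The plan lies in it at some time $t_e\le C|v(0)|$, and we take $t_e=0$ if it starts there.*
3. *If $h>0$ at time $\max(t_e,\lambda T)+\lambda\Lambda$, then $\min(h,r)$ is nondecreasing afterwards.*
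4. *If $0<h(q^*)\le r$, the backup motion from $(q^*,0)$ satisfies $h(q(t))\ge h(q^*)+ct^2$ on $[0,\lambda\Lambda]$.*

*Proof.* See Appendix A. ∎

A plan starting in $\{e<\varepsilon\}$ moves by at most $C\lambda^2$ during $[0,\lambda(T+\Lambda)]$. We decrease $c$ so that this displacement plus $\lambda^2$ is at most $\min\{r,r/(2L)\}$.

## VI. Hidden Concavity of the Braking Problem

Let $\rho=\min(r,\bar v)/2$. Define the margin of a plan and the best margin by

$$J(x,u)=\max\Big\{0,\ \inf_{t\ge0}\min\big\{\rho,\ h(q(t)),\ \bar v-|v(t)|\big\}\Big\},\qquad H(x)=\sup_uJ(x,u). \tag{13}$$

By Lemma 3, on $\{e<\varepsilon\}$ we have $J=\max(0,J_0)$, where

$$J_0(x,u)=\min\Big\{\rho,\ \min_{0\le t\le\lambda(T+\Lambda)}h(q(t))\Big\}. \tag{14}$$

**Proposition 2.** *For $\lambda^2\le cr$, the function $H$ is locally Lipschitz, and the supremum in (13) is attained. The set $\mathcal S=\{H>0\}$ is a bounded subset of $\{h>0\}\times\mathbb R^n$. An optimal plan from $x\in\mathcal S$ satisfies $H(x(t))\ge H(x)$ for all $t\ge0$. The backup motion has positive margin from every free configuration at rest and from every state in $\mathcal B_\eta$, so these states lie in $\mathcal S$.*

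*Proof.* We have $J=0$ unless $h(q)>0$ and $|v|<\bar v$. By Lemma 3, the infimum in (13) can be restricted to a fixed finite interval without changing $J$. Thus $J$ is locally Lipschitz in $x$, uniformly in $u$. The inputs form a weak-$*$ compact set and enter (12) affinely, so a maximizer exists.

A plan with positive margin stays in $F$, where $k_b\in\mathcal U$. Each of its tails is again a plan: use the remaining input, followed by $u=k_b$ along the motion. This proves $H(x(t))\ge H(x)$. In the same way, a backup motion that stays in $F$ is a plan.

For states at rest, use items 3 and 4 of Lemma 3 if $h\le r$, and use item 3 with the displacement bound if $h>r$.

Now let $x\in\mathcal B_\eta$. While $|v|\ge\sqrt\lambda$, the backup acceleration is $-a_0v/|v|+O(\sqrt\lambda)$. The map $v\mapsto v/|v|$ is monotone, so the motion stays within $C\sqrt\lambda$ of straight braking. Consider the first time at which $|v|\le\sqrt\lambda$ or straight braking ends. At that time, $h\ge\eta-C\sqrt\lambda$ and $|v|\le C\sqrt\lambda$. By Lemma 3, the robot then moves by $O(\lambda)$ before $\min(h,r)$ becomes nondecreasing. The margin is therefore positive for small $\lambda$. ∎

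A supremum over plans usually has kinks where the best plan switches, and Lemma 1 can fail at such kinks. We now exclude them. The set $\mathcal U$ is *strongly convex* if, for some $c_{\mathcal U}>0$,

$$(1-\theta)u_0+\theta u_1+c_{\mathcal U}\vartheta|u_1-u_0|^2\,\mathbb B\subset\mathcal U \tag{15}$$

for all $u_0,u_1\in\mathcal U$ and $\theta\in[0,1]$. Ellipsoids and finite intersections of balls are strongly convex.

Averaging two safe plans can create a penetration that is quadratic in their difference. By (15), it also frees a quadratic amount of torque. Spending this torque along $w$ removes the penetration at all times simultaneously.

**Lemma 4.** *Let $h$ satisfy (5), and let $\mathcal U$ be strongly convex. Suppose that $0<T\le c$ and $\lambda^2\le c\min(r,1/\beta)$. Let $x^*=(q^*,v^*)$ satisfy $q^*\in F$ and $e<\varepsilon$. For inputs $u_0,u_1$, define*

$$u_\theta=(1-\theta)u_0+\theta u_1+c_0\vartheta|u_1-u_0|^2M(q^*)w(q^*),$$

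*where $c_0>0$ is a constant small enough that (15) gives $u_\theta(t)\in\mathcal U$. Then there is $K$, independent of the inputs, such that for all $x_0,x_1$ in a ball about $x^*$,*

$$J_0\big((1-\theta)x_0+\theta x_1,u_\theta\big)\ge(1-\theta)J_0(x_0,u_0)+\theta J_0(x_1,u_1)-K\vartheta|x_1-x_0|^2. \tag{16}$$

*In particular, $H$ is locally semiconcave on $\mathcal S\cap\{e<\varepsilon\}$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Taking $x_0=x_1=x^*$ in (16) shows that every local maximizer of $J_0(x^*,\cdot)$ in the uniform norm is a global maximizer. The braking problem thus has no spurious local optima, although the dynamics are nonlinear and the free space is nonconvex.

## VII. Smooth CBFs under Torque Limits

### A. Semiconcave Metrics

**Theorem 1.** *Let Assumption 1 hold, and let $h$ be semiconcave.*

*(a) If $\mathcal U$ is strongly convex, there is a smooth CBF whose safe set contains $\mathcal R(T_0)\cup\mathcal B_\eta$, where*

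$$T_0=c\sqrt{\min(r,1/\beta)}$$

*and the data of Lemma 2 are taken with $\kappa=0$.*

*(b) For any compact convex $\mathcal U$ and any $\kappa\in(0,1)$, there are $V>0$ and a smooth CBF whose safe set is $(\kappa,V)$-permissive and contains $\mathcal B_\eta$.*

*Proof.* (a) Fix a constant $T>0$ and $\lambda^2=c\min(r,1/\beta)$ as in Lemma 4. We verify the hypothesis of Lemma 1 at each $x\in\mathcal S$.

Suppose that $|p|>\varepsilon/2$. Every plan from a nearby state $y$ initially follows the backup controller. By Proposition 2, $\nabla H(y)^\top f(y,k_b(y))\ge0$ wherever the gradient exists. Hence $u_x=k_b(x)$ works.

Suppose that $|p|\le\varepsilon/2$. Then $e<\varepsilon$, so $H$ is semiconcave near $x$. For every limiting gradient $\xi$ at $x$ and small $t$, an optimal plan satisfies

$$0\le H(x(t))-H(x)\le\xi^\top(x(t)-x)+K|x(t)-x|^2.$$

The time averages of the applied torque lie in $\mathcal U$. Along some sequence $t\downarrow0$, they converge to a point $u_x\in\mathcal U$, and $(x(t)-x)/t\to f(x,u_x)$. This sequence does not depend on $\xi$. Dividing by $t$ gives $\xi^\top f(x,u_x)\ge0$ for every $\xi$. Lemma 1 now provides the CBF, and Proposition 2 gives $\mathcal B_\eta\subset\mathcal S$.

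Let $\bar a$ bound the acceleration in (1) for $q\in\mathcal Q$ and $|v|\le1$. Put $T_0=\lambda\min\{T,\varepsilon/(4\bar a)\}$. Integrating backward from rest shows that a safe motion stopping within $T_0$ has $|v|\le\lambda\varepsilon/4$. Thus $\chi=1$ along it. Extend its input by gravity compensation until time $\lambda T$. The resulting plan stops, waits, and then follows the backup motion from rest. Its margin is positive by Proposition 2, so $\mathcal R(T_0)\subset\mathcal S$.

(b) The torques in (2), together with the torques

$$\sigma(q,0)+\theta\big(u-\sigma(q,0)\big),\qquad q\in F,\ u\in\mathcal U,\ 0\le\theta\le\kappa^2,$$

form a compact set $\mathcal C\subset\operatorname{int}\mathcal U$. Choose a polytope in $\mathcal U$ with $\mathcal C$ in its interior. Replace each facet half-space by a large ball that lies in that half-space and has $\mathcal C$ in its interior. The intersection $\mathcal U'$ of these balls is strongly convex, and $\mathcal C\subset\operatorname{int}\mathcal U'\subset\mathcal U$. Apply (a) to $\mathcal U'$. The resulting CBF is also a CBF for $\mathcal U$.

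Let $q(s)$ be a safe motion on $[0,\infty)$ with torque $u(s)\in\mathcal U$ and initial speed at most $V$. We brake along its path, using the classical time scaling of manipulator trajectories [25]. For a small $\alpha>0$, let

$$s(0)=0,\qquad\dot s(0)=\kappa,\qquad\ddot s=-\frac{\alpha}{V+\bar as}.$$

Then $\dot s^2=\kappa^2-(2\alpha/\bar a)\ln(1+\bar as/V)$. Until $\dot s$ vanishes, we therefore have $V+\bar as\le V':=V\exp(\kappa^2\bar a/(2\alpha))$. It vanishes within time $V'/\alpha$.

If $V'\le1$, then $|q'(s)|\le V+\bar as$, so $|\ddot s\,q'(s)|\le\alpha$. The motion $q(s(t))$ requires the torque

$$\sigma(q,0)+\dot s^2\big(u-\sigma(q,0)\big)+O(\alpha+V').$$

Choose $\alpha$ and then $V$ so small that this torque lies in $\mathcal U'$ and $V'/\alpha\le T_0$. These choices do not depend on the motion. By (a), $(q(0),\kappa q'(0))\in\mathcal S$. ∎

### B. Metrics with Sharp Corners

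**Theorem 2.** *Let Assumption 1 hold, and let $0<\kappa<\sqrt\mu$. There are $V>0$ and a smooth CBF whose safe set is $(\kappa,V)$-permissive and contains $\mathcal B_\eta$.*

*Proof.* Use Lemma 2 with this $\kappa$, take $T=0$, and fix $\lambda$ as in Proposition 2. Then $H$ is nondecreasing along the backup motion in $\mathcal S$, so Lemma 1 applies with $u_x=k_b(x)$. It remains to prove permissiveness. In this proof, constants may depend on $\lambda$.

Let $(q^*,v)\in\mathcal V$ with $|v|\le V\le\lambda\varepsilon/2$, and let $Q(t)$ be the backup motion from $(q^*,\kappa v)$. It stays in $\{e<\varepsilon\}$, so $\ddot Q=w(Q)-\dot Q/\lambda$. By (14), we must show that $h(Q(t))>0$ on $[0,\lambda\Lambda]$. If $h(q^*)>r$, this follows from the displacement bound. Suppose that $h(q^*)\le r$.

With $s(t)=\kappa\lambda(1-\exp(-t/\lambda))\le\kappa t$, variation of constants gives

$$Q(t)=q^*+s(t)v+\tfrac12t^2\big(w(q^*)+O(t)\big).$$

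Let $q(\cdot)$ be a safe motion on $[0,\infty)$ from $(q^*,v)$. For small $s$, convexity of $\mathcal A(q^*)$ gives

$$q(s)=q^*+sv+\tfrac12s^2\big(a+O(V+s)\big)$$

for some $a\in\mathcal A(q^*)$. Since $0\in\mathcal A(q^*)$, it follows that

$$Q(t)-q(s(t))=\tfrac12t^2\big(w(q^*)-\kappa^2a'+O(V+t)\big),\qquad a'\in\mathcal A(q^*).$$

By (9) and the mean value theorem, there is a uniform $t_1>0$ such that $h(Q(t))\ge h(q(s(t)))>0$ whenever $t,V\le t_1$.

On $[t_1,\lambda\Lambda]$, the motion $Q$ is within $O(V)$ of the backup motion from rest. Item 4 of Lemma 3 gives $h(Q(t))\ge ct_1^2-O(V)$, which is positive for small $V$. ∎

**Remark 2.** For every $V_1<\infty$, the safe sets of Theorems 1(b) and 2 are also $(\kappa_1,V_1)$-permissive for some $\kappa_1>0$. Indeed, traverse a viable path of initial speed at most $V_1$ with $\dot s=\alpha(1-t)$ for $t\in[0,1]$, and then remain at rest. The torque is $\sigma(q,0)+O(\alpha)$. For a uniform small $\alpha\le V/V_1$, the state $(q,\alpha v)$ is therefore viable, and $\kappa_1=\kappa\alpha$ works.

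## VIII. The Price of Continuity

This section concerns a translating robot, $\ddot q=u\in\mathcal U$, with $0\in\operatorname{int}\mathcal U$. Write $s(\xi)=\max_{u\in\mathcal U}\xi^\top u$. A family of motions is *continuous* if it depends continuously on the initial state, uniformly on bounded time intervals. Locally Lipschitz controllers generate such families, including time-varying and dynamic ones. By Proposition 1, the safe set of a smooth CBF carries a continuous family of safe motions.

**Lemma 5.** *Fix $q_c,v,\zeta\in\mathbb R^n$ and $\ell>0$ with $\zeta^\top v<0$ and $(\zeta^\top v)^2>2s(\zeta)\ell$. Put $t_1=|\zeta^\top v|/s(\zeta)$ and $R=|v|t_1+\frac12t_1^2\max_{\mathcal U}|u|$. Let*

$$P=\{q:\ \zeta^\top(q-q_c)=\ell,\ |q-q_c|\le R\}.$$

*Every continuous family of admissible motions from $P\times\{v\}$ contains a motion through $q_c$.*

*Proof.* For any motion starting with velocity $v$ on the hyperplane containing $P$, the function $\zeta^\top(q(t)-q_c)$ decreases strictly on $[0,t_1]$ and is negative at $t_1$. The displacement up to its zero is at most $R$, so $P$ is nonempty.

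Let $G(q)$ be the position at that zero for the motion from $q\in P$. The map $G$ is continuous, and $q\mapsto q_c+q-G(q)$ maps $P$ into $P$. At a Brouwer fixed point, $G(q)=q_c$. ∎

Let the robot and obstacle be compact convex bodies $A$ and $B$ with nonempty interiors. They meet exactly when $q\in\mathcal O=B-A$. Let the workspace be a ball with $\mathcal O$ in its interior. Take $h$ to be the smaller of the signed distances to $\mathcal O$ and to the exterior of the workspace. Assumption 1 then holds.

**Theorem 3.** *In this setting, let $\sqrt\mu<\kappa\le1$ and $V>0$. No $(\kappa,V)$-permissive set carries a continuous family of safe motions on $[0,\infty)$. Consequently, $\sqrt\mu$ is exactly the supremum of the factors achievable at low speed by smooth CBFs.*

*Proof.* Choose a contact $q_c$ at which the max–min value $\mu_c$ in (7) is below $\kappa^2$. This value is one on the workspace boundary, so $q_c\in\partial\mathcal O$.

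Let $\Xi$ be the set of outer normals of $\mathcal O$ at $q_c$, normalized by $s(\xi)=1$. By the minimax theorem on $\mathcal U\times\operatorname{conv}\Xi$, there are $w_c\in\mathcal U$ and a finite convex combination $\zeta=\sum_i\theta_i\xi_i$, with $\theta_i>0$ and $\xi_i\in\Xi$, such that

$$\xi_i^\top w_c=\mu_c\ \text{ for all }i,\qquad s(\zeta)=\zeta^\top w_c=\mu_c.$$

Fix $k\in(\mu_c,\kappa^2)$. For small $\nu>0$, consider the states

$$q=q_c+\tfrac12k\nu^2w_c+y,\qquad v=-\nu w_c,\qquad\zeta^\top y=0,\quad|y|\le C_1\nu^2, \tag{17}$$

where $C_1$ is a fixed large number.

Each of these states is viable. Since $\zeta^\top y=0$, some $i$ has $\xi_i^\top y\ge0$. Apply an input with $\xi_i^\top u=1$ until $\xi_i^\top v=0$, and then brake in a straight line. Throughout this maneuver,

$$\xi_i^\top(q(t)-q_c)\ge\tfrac12\mu_c(k-\mu_c)\nu^2>0. \tag{18}$$

The robot therefore avoids $\mathcal O$. It stops in time $O(\nu)$ and stays within $O(\nu^2)$ of $q_c$, so it remains in the workspace.

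For small $\nu$, a permissive set contains the states (17) with $v$ replaced by $\kappa v$. These satisfy the hypothesis of Lemma 5 with $\ell=k\mu_c\nu^2/2$, because $\kappa^2\mu_c^2\nu^2>k\mu_c^2\nu^2$. Since $R=O(\nu^2)$, they cover $P$ when $C_1$ is large. Hence one motion of any continuous family reaches $q_c\in\mathcal O$. The last assertion follows from Theorem 2. ∎

For a centered Euclidean ball $\mathcal U$, the constant $\mu$ is the sine of the half-angle of the largest circular cone that fits in the sharpest tangent cone of $\mathcal O$. For two aligned boxes in three dimensions, the optimal factor is $3^{-1/4}\approx0.76$. With any small Euclidean margin, Theorem 1(b) raises the supremum to one.

The next three examples show why Theorem 1 has its stated restrictions.

**Example 2 (strong convexity).** Let $\mathcal U=[-1,1]^2$, and let $\mathcal O$ be the unit disc centered at $(-1,0)$. The free set has a semiconcave metric. For small $t_0$, start from

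$$q=(t_0^2/2-t_0^4/256,\ y),\qquad v=(-t_0,0),\qquad y=O(t_0^2).$$

Brake fully in the first coordinate. In the second, accelerate away from the axis for time $t_0/2$ and then decelerate. During the first half, $q_1>0$. During the second half, $q_1\ge-t_0^4/256$ and $|q_2|\ge t_0^2/8$, so $(q_1+1)^2+q_2^2>1$.

These states thus lie in $\mathcal R(t_0)$, yet Lemma 5 applies with $\zeta=(1,0)$ and $q_c=0$. Theorem 1(a) therefore fails for box limits, for every $T_0>0$.

**Example 3 (order of $T_0$).** Let $\mathcal O$ be a square and $\mathcal U$ the unit disc. Use the margin metric (6), with $d$ the distance to $\mathcal O$ or to the workspace exterior. For small $\delta$, we have $\beta=O(1/\delta)$. Conditions (8) and (9) hold with $\kappa=0$, $r=\delta/2$, and $w,m,\varepsilon,L$ independent of $\delta$. For this, let $w$ point away from the center of the square near $\mathcal O$ and inward near the workspace boundary. Theorem 1(a) gives $T_0\ge c\sqrt\delta$.

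Conversely, take $\kappa=1$ in the proof of Theorem 3, with $\nu$ a large fixed multiple of $\sqrt\delta$. By (18), the states (17) can stop within time $C\sqrt\delta$ while respecting the margin. No smooth CBF admits all of them. The order $\sqrt\delta$ is thus optimal.

**Example 4 (high speed).** Let $n\ge2$ and $\mathcal U=\mathbb B$, and suppose that $q_c\in\mathcal O\subset q_c+R_0\mathbb B$. Consider a hyperplane at distance $\ell=R_0+2V\sqrt{R_0}$ from $q_c$. Start on it with speed $V$, directed along the normal toward the side containing $q_c$.

Accelerating sideways, away from the axis, for time $2\sqrt{R_0}$ and then braking is safe if the workspace is large enough. By Lemma 5, a $(\kappa,V)$-permissive smooth CBF requires $\kappa^2\le2\ell/V^2$, which tends to zero as $V\to\infty$. The restriction to low speed is therefore needed even for balls.

## IX. Discussion and Conclusion

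Under Assumption 1, continuous and always feasible torque-level collision avoidance requires neither smooth nor positively curved primitives, and it need not sacrifice any free configuration. With a semiconcave metric, the loss of admissible speed can be made arbitrarily small in the low-speed limit, regardless of flat faces and simultaneous contacts. With sharp corners, every factor below $\sqrt\mu$ is achievable, and this is exactly optimal for a translating convex pair.

These are existence results. The CBF is a smoothed value function, and its derivatives need not be bounded near the boundary of the safe set. We give no real-time implementation and make no claim about convergence to a goal. Remark 1 suggests that local optimization can be used to evaluate the value function. The optimal factor for rotating bodies with several simultaneous sharp contacts remains open.

## Appendix

Primes denote derivatives with respect to the scaled time $\tau=t/\lambda$. Wherever the backup controller acts, $p'=\varphi(w-p)$. Along any plan, $|w'|\le C\lambda|v|$.

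### A. Proof of Lemma 3

1) If $|p|\ge W+\varepsilon$, then $\chi=0$ and $p^\top(w-p)\le0$. This proves the speed claim for small $\lambda$.

Let $q\in F$. If $e\ge2\varepsilon$, then $|\varphi(w-p)|\le a_0$, and (2) gives $k_b\in\mathcal U$. If $e\le2\varepsilon$, then $\varphi(w-p)\in[0,w]+2\varepsilon\mathbb B$, because this convex set contains both $0$ and $w-p$. In this case we also have $|M^{-1}(\sigma(q,v)-\sigma(q,0))|\le C\lambda\le\varepsilon$. Hence (8) gives $k_b\in\mathcal U$. The torque (12) is a convex combination of points of $\mathcal U$.

2) If $e>\varepsilon/2$, then $|p|>\varepsilon/2$, so $\chi=0$. The distance to a segment is convex, and $p$ moves toward the point $w$ of that segment. Therefore, almost everywhere,

$$e'\le-\varphi e+C\lambda\bar v.$$

Since $|w-p|\le e+W$, formula (11) gives $\varphi e\ge c$. Thus $e'\le-c/2$ for small $\lambda$. Together with $e(0)\le|v(0)|/\lambda$, this proves the claim.

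3) After time $\max(t_e,\lambda T)$, we have $\varphi=1$ and $(p-w)'=-(p-w)+O(\lambda^2)$. Choose $\Lambda\ge1$ with $(W+\varepsilon)\exp(-\Lambda)\le m/(4L)$. From a further scaled time $\Lambda$ onward, $|p-w|\le m/(2L)$. By (9), $dh/dt\ge\lambda m/2$ almost everywhere while $0<h<r$.

4) Put $z=(q-q^*)/\lambda^2$. Then $z''+z'=w(q^*)+O(\lambda^2)$ on $[0,\Lambda]$, with zero initial data. Hence

$$z(\tau)=\big(\tau-1+\exp(-\tau)\big)\big(w(q^*)+O(\lambda^2)\big).$$

The scalar factor is at least $c\tau^2$, and (10) finishes the proof. ∎

### B. Proof of Lemma 4

Use $z=(q-q^*)/\lambda^2$ and $X=(z,p)$. Choose the ball about $x^*$ inside $\{e<\varepsilon,\ |z|\le1\}$. On $[0,T+\Lambda]$, all plans from this ball have $|X|\le C$ and stay within $\min\{r,r/(2L)\}$ of $q^*$.

If $h(q^*)>r$, then $J_0\equiv\rho$ on the ball, and (16) is trivial. Assume that $h(q^*)\le r$, and write $w^*=w(q^*)$.

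These plans satisfy

$$z'=p,\qquad p'=w(q)-p+\mathbf 1_{\{\tau<T\}}\big(A(X)+B(X)u\big), \tag{19}$$

where

$$A=\chi(p)^2\big(p-w(q)-M(q)^{-1}\sigma(q,\lambda p)\big),\qquad B=\chi(p)^2M(q)^{-1}.$$

On $|X|\le C$, the maps $A$ and $B$ and their first two derivatives are bounded uniformly in $\lambda$.

*Step 1: Difference of the plans.* Let $X_0,X_1$ be the plans for $(x_0,u_0)$ and $(x_1,u_1)$. A bar denotes the average with weights $1-\theta$ and $\theta$, and $\Delta$ denotes the difference. Put $d_0=|\Delta X(0)|$ and

$$D=\mathbf 1_{\{\tau<T\}}\,\chi(\bar p)\,|\Delta u|,\qquad P(\tau)=\int_0^\tau D^2,\qquad E(\tau)=\int_0^\tau P=\int_0^\tau(\tau-s)D(s)^2\,ds.$$

Since $\chi(p_i)=\chi(\bar p)+O(|\Delta X|)$, equation (19) gives $|\Delta X'|\le C(|\Delta X|+D)$. The function $D$ is supported in $[0,T]$, so $(\int_0^\tau D)^2\le TP(\tau)$. Gronwall's inequality, followed by integration of $\Delta z'=\Delta p$, yields

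$$|\Delta X|^2\le C(d_0^2+TP),\qquad|\Delta z|^2\le C(d_0^2+TE). \tag{20}$$

*Step 2: Residual of the average.* With $B_i=B(X_i)$, we have the identity

$$(1-\theta)B_0u_0+\theta B_1u_1=\big((1-\theta)B_0+\theta B_1\big)\bar u+\vartheta\,\Delta B\,\Delta u.$$

Because the cutoff is squared, $|\Delta B|\le C(\chi(\bar p)|\Delta X|+|\Delta X|^2)$. The averages of $A$, $B$, and $w$ differ from their values at $\bar X$ by $O(\vartheta|\Delta X|^2)$. Thus $\bar X$ solves (19) with input $\bar u$, up to a residual $\vartheta R_1$ in the second equation, where

$$|R_1|\le C\big(|\Delta X|^2+|\Delta X|D\big)\le C\big(T^{-1/2}|\Delta X|^2+T^{1/2}D^2\big).$$

Since $P$ is nondecreasing, (20) gives

$$\int_0^\tau|R_1|\le C\big(T^{-1/2}d_0^2+T^{1/2}P(\tau)\big). \tag{21}$$

*Step 3: Effect of the spare torque.* Let $X_\theta$ be the plan from $\bar X(0)$ with input $u_\theta$. Write $Y=X_\theta-\bar X=(y,y')$, so that $Y(0)=0$. Since $\bar q-q^*=O(\lambda^2)$,

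$$\mathbf 1_{\{\tau<T\}}B(\bar X)(u_\theta-\bar u)=c_0\vartheta D^2\big(w^*+O(\lambda^2)\big).$$

Subtracting the equations for $X_\theta$ and $\bar X$ gives

$$y''+y'=c_0\vartheta D^2w^*+R_2, \tag{22}$$

$$|R_2|\le\vartheta|R_1|+C\lambda^2\vartheta D^2+C\big(\lambda^2+\mathbf 1_{\{\tau<T\}}\big)|Y|.$$

By (21) and Gronwall's inequality, $|Y|\le C\vartheta(T^{-1/2}d_0^2+P)$. Substituting this bound back gives

$$\int_0^\tau|R_2|\le C\vartheta\big(T^{-1/2}d_0^2+(T^{1/2}+\lambda^2)P(\tau)\big).$$

The solution of (22) is the convolution of its right side with $1-\exp(-s)$. This kernel lies between $cs$ and $s$ on $[0,1+\Lambda]$. Hence $y(\tau)=\alpha w^*+y_1$, where

$$\alpha\ge c\vartheta E(\tau),\qquad|y_1|\le C\vartheta\big(T^{-1/2}d_0^2+(T^{1/2}+\lambda^2)E(\tau)\big). \tag{23}$$

*Step 4: Comparison of the margins.* Let $\hat h(z)=\lambda^{-2}h(q^*+\lambda^2z)$. By (10) and (5), at each time,

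$$\hat h(z_\theta)\ge(1-\theta)\hat h(z_0)+\theta\hat h(z_1)+m\alpha-L|y_1|-\beta\lambda^2\vartheta|\Delta z|^2.$$

By (20), (23), and $\beta\lambda^2\le1$, the last three terms sum to at least

$$\vartheta\big(c-C(T^{1/2}+\lambda^2)\big)E(\tau)-C\vartheta T^{-1/2}d_0^2.$$

The coefficient of $E$ is nonnegative when $T$ and $\lambda$ are below suitable constants. Multiply by $\lambda^2$, minimize over time, and cap at $\rho$. This proves (16), with $K$ depending on $\lambda$ and $T$.

Near a point of $\mathcal S\cap\{e<\varepsilon\}$, we have $H=\max_uJ_0$. Taking $u_0$ and $u_1$ optimal in (16) proves the semiconcavity of $H$. ∎

## References

[1] S. Wei, R. Khorrambakht, P. Krishnamurthy, V. M. Gonçalves, and F. Khorrami, "Collision avoidance for convex primitives via differentiable optimization based high-order control barrier functions," arXiv:2410.19159, 2024.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

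[3] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, no. 7, 2022.

[4] K. Tracy, T. A. Howell, and Z. Manchester, "Differentiable collision detection for a set of convex primitives," in *Proc. IEEE Int. Conf. Robotics and Automation*, 2023.

[5] B. Dai *et al.*, "Safe navigation and obstacle avoidance using differentiable optimization based control barrier functions," *IEEE Robot. Autom. Lett.*, vol. 8, no. 9, 2023.

[6] A. Thirugnanam, J. Zeng, and K. Sreenath, "Control barrier functions for collision avoidance between strongly convex regions," arXiv:2306.13259, 2023.

[7] H. Zhao, L. Brunke, O. Lagerquist, S. Zhou, and A. P. Schoellig, "SQ-CBF: Signed distance functions for reliable superquadric-based safety filtering," arXiv:2602.11049, 2026.

[8] Y.-H. Chen, S. Liu, W. Xiao, C. Belta, and M. Otte, "Exact signed-distance control barrier functions via Minkowski operations for safe navigation among polytopes," arXiv:2608.02886, 2026.

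[9] Y.-H. Chen, S. Liu, W. Xiao, M. Otte, and C. Belta, "GJK-CBF: Control barrier functions for convex rigid body collision avoidance on SE(3)," arXiv:2610.04910, 2026.

[10] F. Bartelt *et al.*, "Hölder signed distance: A differentiable, signed, parallelizable metric for robotics," arXiv:2608.07707, 2026.

[11] V. M. Gonçalves and P. A. de Souza Campos Rodrigues, "h-NESDF: An infinitely differentiable signed distance between two sets with robotic applications," arXiv:2611.03944, 2026.

[12] T. Kim, "Is your safe controller actually safe? A critical review of CBF tautologies and hidden assumptions," arXiv:2603.06954, 2026.

[13] T. Gurriet *et al.*, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

[14] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," in *Proc. IEEE Conf. Decision and Control*, 2021.

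[15] K. P. Wabersich and M. N. Zeilinger, "Predictive control barrier functions: Enhanced safety mechanisms for learning-based control," *IEEE Trans. Autom. Control*, vol. 68, no. 5, 2023.

[16] J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert, "Robust control barrier–value functions for safety-critical control," in *Proc. IEEE Conf. Decision and Control*, 2021.

[17] B. T. Polyak, "Convexity of nonlinear image of a small ball with applications to optimization," *Set-Valued Anal.*, vol. 9, 2001.

[18] P. Cannarsa and C. Sinestrari, "Convexity properties of the minimum time function," *Calc. Var. Partial Differential Equations*, vol. 3, 1995.

[19] L. Lamport, "Buridan's principle," *Found. Phys.*, vol. 42, 2012.

[20] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. American Control Conf.*, 2006.

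[21] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[22] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[23] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, no. 1, 1996.

[24] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, no. 2, 2007.

[25] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dyn. Syst. Meas. Control*, vol. 106, no. 1, 1984.
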